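# On the information cost of the Condorcet Jury Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romaniega proved that the conclusion of the Condorcet Jury Theorem fails almost surely when competences are drawn from a centered prior. He also showed that it can be restored by weights that are correlated with competence and never smaller than one. We determine how much information about the first $n$ voters, measured by relative entropy, such a repair needs. Take an i.i.d. prior with mean at most $1/2$ and positive mass on $(1/2,1)$. If the weights are bounded, or the competences are bounded away from one, the information must grow faster than $\log n$, however the weights are chosen. Every faster rate suffices for some choice of possibly unbounded weights. For a centered prior, simple majority rule and product measures, the summability hypothesis of Romaniega's theorem can be relaxed exactly up to $\frac14\log n\log\log n$. If the centered prior is kept and independent weights in $[1,W]$ are used instead, this threshold is multiplied by $\big(\frac{W+1}{W-1}\big)^2$. For a prior with mean below $1/2$ and weights $1\le w_i\le i^a$, $0<a<1$, the threshold is an explicit constant times $n^{1-a}$.

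## 1. Introduction

### 1.1. The Condorcet Jury Theorem and its prior probability

A jury chooses between two options, one of which is correct. Voter $i$ casts the correct vote $X_i=1$ with probability $p_i$, her *competence*, and casts $X_i=-1$ otherwise. The votes are independent. The Condorcet Jury Theorem (CJT) says that if $p_i=p>1/2$ for all $i$, then the majority of the first $n$ voters is correct with probability tending to one. This conclusion is called the *Condorcet Jury Property* (CJP). Berend and Paroush [4] characterized the sequences $(p_i)$ that have it.

Competences are rarely known, so Romaniega [13] proposed to draw them from a measure $\mu=\prod_i\nu_i$ on $[0,1]^{\mathbb N}$. Suppose that $\nu_0$ has mean $1/2$, that $\nu_i\ll\nu_0$, and that
$$\sum_{i=1}^\infty d(\nu_i,\nu_0)<\infty, \tag{1.1}$$
where $d$ belongs to a class $\mathcal D$ containing the Kullback–Leibler divergence. Then the CJP has $\mu$-measure zero [13, Theorem 3.3]. He concluded that the CJT should not be invoked without substantial evidence about the voters.

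### 1.2. Weighted majority rule with a minimal weight

One may also change the rule and decide by the sign of $\sum_{i\le n}w_iX_i$. The optimal weights are the log-odds of the competences [12]. Estimated weights are analyzed in [3], and abstention after a calibration phase in [9].

These rules can silence a voter or reverse her vote. The proposal of [13] excludes both by requiring $w_i\ge1$. Under this constraint, bounded noisy weights still give the CJP almost surely whenever $\nu_0((1/2,1])>0$ [13, Theorem 4.3]. Every voter is assessed in the same way, so the information that these weights carry about the first $n$ competences is proportional to $n$.

### 1.3. Motivation and main results

The negative result of [13] allows a bounded amount of information, and the positive result uses a linear amount. We locate the transition between them.

In Section 2 we define a cost $I_n$. It is the sum of the evidence about the first $n$ competences and the mutual information between those competences and their weights. Let $\nu_0$ have mean $\frac12+b$ with $b\le0$, and let $\nu_0((1/2,1))>0$. The table gives the threshold growth of $I_n$ for the CJP to hold almost surely.

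| Prior | Remedy | Threshold | Theorem |
|---|---|---|---|
| $b=0$ | evidence, product measure | $\frac14\log n\log\log n$ | 3.1 |
| $b=0$ | independent weights in $[1,W]$ | $\frac14\big(\frac{W+1}{W-1}\big)^2\log n\log\log n$ | 4.6 |
| $b=0$ | arbitrary evidence, or arbitrary weights in $[1,W]$ | $\omega(\log n)$ | 4.2, 4.3 |
| $b\le0$, $1\notin\operatorname{supp}\nu_0$ | arbitrary weights in $[1,\infty)$ | $\omega(\log n)$ | 4.2, 4.3 |
| $b<0$ | weights $1\le w_i\le i^a$, $0<a<1$ | $K(\nu_0,a)\,n^{1-a}$ | 4.7 |

The entry $\omega(\log n)$ means that $I_n/\log n\to\infty$ is necessary, and that any budget with this property is sufficient.

The fourth row is our main result. Its lower bound assumes nothing about the growth, regularity or dependence of the weights. It also measures the price of the guarantee $w_i\ge1$: if zero weights are allowed, any budget tending to infinity is enough (Proposition 4.4).

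Several ideas come from earlier work in probability.

- Vovk [14] asked how large a deficiency of algorithmic randomness the classical limit laws tolerate. Our question is of the same kind.
- Lifshits and Nikitin [10] showed that keeping a function above a Brownian path up to time $T$ takes energy of order $\log T$; see [7] for related logarithmic entropy costs. We borrow from [10] the use of a drift inversely proportional to the gap.
- For equal weights, the logarithmic scale reflects the polynomial probability of not crossing a square-root boundary [5, 6]. Survival probabilities for regularly growing weights are studied in [2].

Theorem 4.2 needs an estimate that is uniform over all weight sequences, including those with no Gaussian approximation. We obtain it by separating large and small weights at every scale. For a single sum, such a separation is familiar from Montgomery-Smith [11]. We know of no earlier determination of the thresholds in the table.

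### 1.4. Organization of the paper

Section 2 defines the cost. Section 3 treats simple majority rule under product measures. Section 4 treats weights and general measures, and Section 5 discusses the scope of the results. The proofs are in Appendices A–D.

## 2. Notation and some definitions

Logarithms are natural. We write $q=1-p$ and $\xi=2p-1$, with subscripts when needed. The prior is $\mu_0=\nu_0^{\otimes\mathbb N}$, and
$$b=\int p\,d\nu_0-\tfrac12,\qquad \sigma^2=\int\xi^2\,d\nu_0,\qquad \rho=\int pq\,d\nu_0 .$$
Throughout the paper we assume
$$b\le0,\qquad \nu_0((1/2,1])>0. \tag{2.1}$$
In particular $\sigma>0$. Note that $\rho\le1/4$, and that $\rho>0$ exactly when $\nu_0((0,1))>0$. We denote the Kullback–Leibler divergence by $D(\cdot\|\cdot)$ and the Hellinger integral by $H(\nu,\nu')=\int\sqrt{d\nu\,d\nu'}$.

**Definition 2.1.** A *scheme* is a probability measure $Q$ on sequences $(p_i,w_i)_{i\ge1}$ with values in $[0,1]\times[1,\infty)$. It is

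- an *evidence scheme* if $w_i=1$ for all $i$;
- a *weighting scheme* if $(p_i)$ has law $\mu_0$;
- *independent* if the pairs $(p_i,w_i)$ are independent.

**Definition 2.2.** Let $p^n=(p_1,\dots,p_n)$ and $w^n=(w_1,\dots,w_n)$. Let $Q_n$ be the law of $(p^n,w^n)$, and put $Q_n^0=\nu_0^{\otimes n}\otimes\operatorname{Law}(w^n)$. The *cost* of $Q$ is
$$I_n=D(Q_n\|Q_n^0)=D\big(\operatorname{Law}(p^n)\,\|\,\nu_0^{\otimes n}\big)+I(p^n;w^n), \tag{2.2}$$
where $I(\cdot\,;\cdot)$ is mutual information.

For an independent evidence scheme, $I_n$ is the $n$-th partial sum of (1.1) with $d=D$. For a weighting scheme only the last term of (2.2) remains. For instance, if $w^n$ is computed from the answers to $m$ yes-or-no questions about the voters, then $I_n\le m\log2$.

Expectation under $Q$ is written $\mathrm E$. Given the sequence $(p_i,w_i)$, the votes are independent, and $\mathbb P$ denotes their law. Put
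$$e_n=\mathbb P\Big(\sum_{i\le n}w_iX_i\le0\Big),\qquad S_n=\sum_{i\le n}w_i\xi_i,\qquad V_n=\sum_{i\le n}w_i^2 .$$
The CJP is the event $\mathcal C$ that $e_n\to0$ along odd $n$. Our constructions give convergence along all $n$, so the convention about parity does not affect the results.

The inequalities of Hoeffding and Cantelli give, respectively,
$$S_n\ge0\ \Longrightarrow\ e_n\le\exp\big(-S_n^2/(2V_n)\big), \tag{2.3}$$
$$e_n<\tfrac12\ \Longrightarrow\ S_n>-\sqrt{V_n}. \tag{2.4}$$
For an event $E$ determined by $(p^n,w^n)$, the data processing inequality gives
$$I_n\ge Q(E)\log\frac1{Q_n^0(E)}-\log2. \tag{2.5}$$

## 3. On the evidence needed by simple majority rule

### 3.1. Preliminary example

Let $\nu_0$ be Lebesgue measure, and let $\nu_i$ have density $1+t_i\xi$, where $0<t_i\le1$ and $t_i\to0$. Then $\mathrm E\xi_i=t_i/3$ and $D(\nu_i\|\nu_0)\sim t_i^2/6$.

Take $t_i=i^{-\alpha}$. For $\alpha>1/2$, condition (1.1) holds and the CJP fails almost surely. For $0<\alpha<1/2$, the mean of $S_n$ has order $n^{1-\alpha}$, while its fluctuations are almost surely $O(\sqrt{n\log\log n})$. By (2.3) the CJP then holds almost surely, at a cost of order $n^{1-2\alpha}$. So the transition occurs below every power of $n$.

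### 3.2. The CJT and product measures

**Theorem 3.1.** *Let $b=0$, and consider simple majority rule under $\mu=\prod_i\nu_i$. Let either $c_i=D(\nu_i\|\nu_0)$ for all $i$, or $c_i=4(1-H(\nu_i,\nu_0))$ for all $i$. If*
$$\liminf_{n\to\infty}\frac{c_1+\dots+c_n}{\log n\,\log\log n}<\frac14,$$
*then $\mu(\mathcal C)=0$. On the other hand, there are measures $\nu_i$ equivalent to $\nu_0$ such that $\mu(\mathcal C)=1$ and the quotient tends to $1/4$ for both choices of $c_i$.*

The class $\mathcal D$ consists of the distances and divergences that dominate a positive multiple of $1-H$ [13, Definition A.4]. The next statement is therefore immediate.

**Corollary 3.2.** *Let $b=0$ and $d\in\mathcal D$. Under simple majority rule, $\mu(\mathcal C)=0$ whenever $\sum_{i\le n}d(\nu_i,\nu_0)=o(\log n\log\log n)$. For the Kullback–Leibler divergence, $o$ cannot be replaced by $O$.*

The proof of [13, Theorem 3.3] uses $\mu\ll\mu_0$, whereas here the two measures may be singular. In the example above, let $t_i\sim c\sqrt{\log\log i/i}$. Theorem 3.1 shows that the CJP fails almost surely for $0<c<\sqrt{3/2}$. This case also lies outside the extension [13, Theorem B.1], which needs $\mathrm ES_n\le O(\sqrt n)$.

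Measures that are not products can be cheaper. They are covered by the next section.

## 4. On the information needed by weighted majority rule

### 4.1. Arbitrary schemes

An almost infallible voter with an overwhelming weight makes the jury reliable without any aggregation. We first set this mechanism apart.

**Definition 4.1.** For $B\ge1$, let $\mathcal F_B$ be the event that every voter with $w_i>B$ has $q_i\ge1/B$. A sequence is *oracle-free* if it belongs to $\mathcal F=\bigcup_B\mathcal F_B$. Equivalently, it has no subsequence along which both $w_i\to\infty$ and $p_i\to1$.

Sequences with bounded weights are oracle-free, and so are sequences with $\sup_ip_i<1$.

**Theorem 4.2.** *Let $\rho>0$. Every scheme with $Q(\mathcal C\cap\mathcal F)>0$ satisfies*
$$\lim_{n\to\infty}\frac{I_n}{\log n}=\infty .$$
*More precisely, for every scheme, every $B\ge1$ and every $k\ge4/\rho^2$,*
$$\liminf_{n\to\infty}\frac{I_n}{\log n}\ \ge\ \frac{\rho^2k}{18}\;Q\Big(\mathcal F_B\cap\Big\{\limsup_{n\text{ odd}}e_n<\tfrac14(2B)^{-k}\Big\}\Big). \tag{4.1}$$

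No larger lower bound holds, even when competent voters are very rare.

**Theorem 4.3.** *Let $g(n)/\log n\to\infty$. There are schemes of the following kinds with $Q(\mathcal C\cap\mathcal F)=1$ and $I_n\le g(n)$ for all large $n$.*

*(a) If $\nu_0((1/2,1))>0$, a weighting scheme. It asks one yes-or-no question about the competence of each voter it examines. The expected number examined among the first $n$ is $o(g(n))$, and all other voters keep weight one.*

*(b) If $b=0$, an evidence scheme, and for every $W>1$ a weighting scheme with weights in $\{1,W\}$.*

Theorem 4.2 uses the minimal weight, the absence of oracles, and the condition $\rho>0$. None of them can be dropped.

**Proposition 4.4.** *Let $g(n)\to\infty$.*

*(a) If zero weights are allowed, some weighting scheme with weights in $\{0,1\}$ has $Q(\mathcal C)=1$ and $I_n\le g(n)$ for large $n$.*

*(b) If $1\in\operatorname{supp}\nu_0$, some weighting scheme with weights in $[1,\infty)$ has $Q(\mathcal C)=1$ and $I_n\le g(n)$ for large $n$.*

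*(c) If $\nu_0=\frac12(\delta_0+\delta_1)$, some evidence scheme has $Q(\mathcal C)=1$ and $I_n=O(\log n)$.*

**Remark 4.5.** Let $b=0$ and $\rho>0$, and fix an upper bound for the weights. Suppose we only ask that $\limsup e_n\le\varepsilon$ almost surely. For small $\varepsilon$, the least cost has order $\log(1/\varepsilon)\log n$. The lower bound is (4.1), and the upper bound is proved at the end of Appendix C.

### 4.2. Independent weights

In [13], the weight of a voter depends only on her own competence and on noise. With bounded weights and a centered prior, this restriction raises the threshold to order $\log n\log\log n$.

**Theorem 4.6.** *Let $b=0$ and $W>1$. An independent weighting scheme with weights in $[1,W]$ and*
$$\liminf_{n\to\infty}\frac{I_n}{\log n\,\log\log n}<\frac14\Big(\frac{W+1}{W-1}\Big)^2$$
*has $Q(\mathcal C)=0$. There is an independent weighting scheme with weights in $\{1,W\}$ for which $Q(\mathcal C)=1$ and the quotient tends to the right-hand side.*

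The extremal scheme assigns weight $W$ with probability $1/(W+1)$. Its two classes of voters therefore have the same expected total weight.

### 4.3. The case of $b<0$

For a biased prior, saving information requires large weights. Put
$$\Lambda(t)=\log\int e^{t\xi}\,d\nu_0 .$$
This function is strictly convex, with $\Lambda(0)=0$, $\Lambda'(0)=2b<0$ and $\Lambda(t)\to\infty$ as $t\to\infty$. It has a unique positive zero $\zeta$, known in ruin theory as the Cramér–Lundberg exponent [1].

**Theorem 4.7.** *Let $b<0$.*

*(a) A scheme with weights in a fixed interval $[1,W]$ and $Q(\mathcal C)>0$ has $\liminf I_n/n>0$.*

*(b) Let $0<a<1$ and $K=2|b|\zeta/(1-a)$. Every scheme with $w_i\le i^a$ for all $i$ satisfies*
$$\liminf_{n\to\infty}\frac{I_n}{n^{1-a}}\ge K\,Q(\mathcal C).$$
*For every $K'>K$, some independent weighting scheme with $w_i\in\{1,i^a\}$ has $Q(\mathcal C)=1$ and $I_n\sim K'n^{1-a}$.*

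By (a), the linear order of the cost in [13, Theorem 4.3] cannot be improved when $b<0$ and the weights stay bounded.

**Example 4.8.** Let $\nu_0=\frac9{10}\delta_{0.4}+\frac1{10}\delta_{0.6}$, so that $b=-0.08$ and $\zeta=5\log9$. Bounded weights need at least linear information. With $w_i\le\sqrt i$, the threshold is $1.6\log 9\cdot\sqrt n\approx3.52\sqrt n$. With no upper bound it is $\omega(\log n)$. If zero weights are allowed, any divergent budget suffices.

## 5. Concluding remarks

The almost sure failure found in [13] survives an unbounded amount of evidence, but for a centered prior slightly more than $\log n$ can overturn it. For a biased prior, the guarantee of a minimal weight forces a trade-off between knowledge of the voters and inequality among them.

As in [13], we consider one growing jury whose votes are independent given the competences and whose weights are assigned once. The factor $\log n$ counts the scales at which that jury must stay reliable. Our lower bounds do not cover weights that are reassigned for each $n$. We also leave open the best constant in Remark 4.5, and the threshold for independent weighting schemes with no upper bound on the weights.

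## Appendix A. Proof of Theorems 3.1 and 4.6

Here $b=0$, and we prove the two theorems together. In the *evidence case* put $W=\kappa=1$. In the *weighting case* put $\kappa=\big(\frac{W+1}{W-1}\big)^2$.

### A.1. One voter

Let $\pi_i$ be the law of $(p_i,w_i)$, and let $\pi_i^0=\nu_0\otimes\operatorname{Law}(w_i)$. Put $c_i=D(\pi_i\|\pi_i^0)$, so that $I_n=\sum_{i\le n}c_i$. In the evidence case we also allow the choice $c_i=4(1-H(\nu_i,\nu_0))$. Define
$$Y_i=w_i\xi_i,\qquad d_i=\max\{\mathrm EY_i,0\},\qquad v_i=\sigma^2\,\mathrm Ew_i^2\in[\sigma^2,\sigma^2W^2].$$

**Lemma A.1.** *We have $|\operatorname{Var}Y_i-v_i|\le3W^2\sqrt{c_i}$. Moreover, for all $t>0$,*
$$t\,d_i\le e^{Wt}\Big(c_i+\frac{t^2v_i}{2\kappa}\Big). \tag{A.1}$$

*Proof.* We have $\sup_E|\pi_i(E)-\pi_i^0(E)|\le\sqrt{c_i}$. This follows from Pinsker's inequality, or from the bound $\sqrt{1-H^2}$ in the Hellinger case. Under $\pi_i^0$, the variable $Y_i$ has mean $0$ and second moment $v_i$. Since $|Y_i|\le W$, we get $|\mathrm EY_i^2-v_i|\le W^2\sqrt{c_i}$ and $(\mathrm EY_i)^2\le2W^2\sqrt{c_i}$. This proves the first claim.

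For (A.1), let $Z=\xi_i$ in the evidence case and $Z=(w_i-\mathrm Ew_i)\xi_i$ in the weighting case. In both cases $\mathrm EZ=\mathrm EY_i$ and $|Z|\le W$. In the weighting case, $(w_i-1)(W-w_i)\ge0$ gives
$$(W+1)\mathrm Ew_i\ge\mathrm Ew_i^2+W\ge2\sqrt{W\,\mathrm Ew_i^2}.$$
This is Kantorovich's inequality, $\operatorname{Var}w_i\le\mathrm Ew_i^2/\kappa$. So in both cases $Z$ has mean $0$ and second moment at most $v_i/\kappa$ under $\pi_i^0$. The variational inequality for relative entropy and the bound $e^x\le1+x+\frac12x^2e^{|x|}$ give
$$t\,\mathrm EZ\le D(\pi_i\|\pi_i^0)+\log\int e^{tZ}d\pi_i^0\le D(\pi_i\|\pi_i^0)+e^{Wt}\frac{t^2v_i}{2\kappa}.$$

In the Hellinger case, let $f$ and $f_0$ be densities of $\nu_i$ and $\nu_0$ with respect to a common measure. Then $\int(\sqrt f-\sqrt{f_0})^2=c_i/2$, and
$$\mathrm EY_i=2\int\xi\sqrt{f_0}\,(\sqrt f-\sqrt{f_0})+\int\xi\,(\sqrt f-\sqrt{f_0})^2\le\sigma\sqrt{2c_i}+\frac{c_i}2 .$$
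Now (A.1) follows from $t\sigma\sqrt{2c_i}\le c_i+t^2\sigma^2/2$. ∎

### A.2. The lower bound

Assume $Q(\mathcal C)>0$. By (2.4) and $|Y_i|\le W$,
$$\inf_n S_n/\sqrt n>-\infty\quad\text{on }\mathcal C. \tag{A.2}$$
Write
$$C_n=\sum_{i\le n}c_i,\qquad A_n=\sum_{i\le n}d_i,\qquad s_n=\sum_{i\le n}v_i,\qquad \tilde S_n=S_n-\mathrm ES_n .$$
For large $N$ put $L=\log N$, $\ell=\log\log N$ and $n_0=\lceil L^4\rceil$. We must show that $\liminf C_N/(L\ell)\ge\kappa/4$. We may assume that this lower limit is finite, and we let $N\to\infty$ along a sequence that attains it. By Lemma A.1 and the Cauchy–Schwarz inequality,
$$|\operatorname{Var}S_n-s_n|\le3W^2\sqrt{nC_N}=o(n)\quad\text{uniformly for }n_0\le n\le N. \tag{A.3}$$

Fix $0<\eta<1/4$, and let $z=(1-2\eta)\sqrt{2\ell}$. Call $n\in[n_0,N]$ *low* if $A_n<z\sqrt{s_n}$.

*Step 1: low times are rare.* Let $n_1$ be the first low time, and let $n_{j+1}$ be the first low time that is at least $L^2n_j$. This produces $J$ times, with $0\le J\le L$. We claim that $J\le L^{1-\eta}$ for all large $N$ in our sequence.

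Suppose that $J>L^{1-\eta}$ along a subsequence. The increments $\Delta_j=\tilde S_{n_j}-\tilde S_{n_{j-1}}$, $2\le j\le J$, are independent. By (A.3), $\operatorname{Var}\Delta_j=(1+o(1))s_{n_j}$ uniformly in $j$. Their summands are bounded by $2W$, so the Berry–Esseen theorem gives, uniformly in $j$,
$$Q\big(\Delta_j\le-(1-\eta)\sqrt{2\ell s_{n_j}}\big)\ge L^{-(1-\eta)^2-o(1)}-O(L^{-2}).$$
Since $1-\eta>(1-\eta)^2$, at least one of these events occurs with probability $1-o(1)$.

By Chebyshev's inequality, the probability that $|\tilde S_{n_{j-1}}|>\sqrt{n_j}$ for some $j$ is at most $JW^2/L^2=o(1)$. Also $\mathrm ES_{n_j}\le A_{n_j}<z\sqrt{s_{n_j}}$. Hence, with probability $1-o(1)$, some $j$ satisfies
$$S_{n_j}\le-\eta\sqrt{2\ell s_{n_j}}+\sqrt{n_j}\le-(\eta\sigma\sqrt{2\ell}-1)\sqrt{n_j}.$$
It follows that $\inf_nS_n/\sqrt n=-\infty$ almost surely. This contradicts (A.2) and proves the claim.

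The intervals $[n_j,L^2n_j)$ cover all low times, so
$$\sum_{n\text{ low}}\frac1n\le J(1+2\ell)=o(L). \tag{A.4}$$

*Step 2: the remaining times are expensive.* Put $\beta=\kappa z/2$ and $t_n=\beta/\sqrt{s_{\max\{n,n_0\}}}$. This sequence is nonincreasing, and $t_1=o(1)$. We have
$$1-\sqrt{s_n/s_{n+1}}=\tfrac12\log(s_{n+1}/s_n)+O(n^{-2})=O(1/n),\qquad \log(s_N/s_{n_0})\sim L .$$
Summation by parts, $A_n\ge0$ and (A.4) therefore give
$$\sum_{n\le N}t_nd_n\ge\sum_{n_0\le n<N}(t_n-t_{n+1})A_n\ge\beta z\sum_{\substack{n_0\le n<N\\ n\text{ not low}}}\Big(1-\sqrt{\frac{s_n}{s_{n+1}}}\Big)=(1+o(1))\frac{\beta zL}2 .$$
On the other hand,
$$\sum_{n\le N}t_n^2v_n\le\beta^2\big(1+\log(s_N/s_{n_0})\big)=(1+o(1))\beta^2L .$$
Apply (A.1) to voter $n$ with $t=t_n$, and sum over $n\le N$. We obtain
$$C_N\ge(1+o(1))\Big(\frac{\beta z}2-\frac{\beta^2}{2\kappa}\Big)L=(1+o(1))(1-2\eta)^2\,\frac\kappa4\,L\ell .$$
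Letting $\eta\downarrow0$ proves the lower bound.

### A.3. A family of tilted laws

In the evidence case let $\lambda=\delta_1$ and $\psi=\xi$. In the weighting case let
$$\lambda=\frac W{W+1}\delta_1+\frac1{W+1}\delta_W,\qquad \psi=\Big(w-\frac{2W}{W+1}\Big)\xi .$$
Put $\pi=\nu_0\otimes\lambda$ and $v=\int w^2\xi^2\,d\pi=W\sigma^2$. A direct calculation gives $|\psi|\le W$, $\int\psi\,d\pi=0$ and $\int\psi^2d\pi=\int\psi w\xi\,d\pi=v/\kappa$.

Let $d_*=v/(2\kappa W)\le1/2$. For $0\le d\le d_*$, define the probability measure
$$\pi^d=(1+\kappa d\psi/v)\,\pi .$$
It is equivalent to $\pi$, and its $w$-marginal is $\lambda$. In the weighting case its $p$-marginal is $\nu_0$. Moreover,
$$\int w\xi\,d\pi^d=d,\qquad D(\pi^d\|\pi)\le\frac{\kappa d^2}v,\qquad D(\pi^d\|\pi)=\frac{\kappa d^2}{2v}+O(d^3). \tag{A.5}$$
The inequality is the bound by the $\chi^2$-divergence, and the last relation is Taylor's formula. In the evidence case, Taylor's formula also gives $4(1-H(\pi^d,\pi))=d^2/(2v)+O(d^3)$.

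### A.4. The construction

Let
$$F(x)=\sqrt{2vx}\,\big((\log\log x)^{1/2}+(\log\log x)^{1/4}\big).$$
Draw the pairs $(p_n,w_n)$ independently from $\pi^{d_n}$, where $d_n=F(n)-F(n-1)$ for large $n$ and $d_n=0$ otherwise. Then $d_n^2\sim v\log\log n/(2n)$. By Section A.3, $c_n\sim\kappa\log\log n/(4n)$ for either choice of $c_n$. Hence $C_n\sim\frac\kappa4\log n\log\log n$.

It remains to prove the CJP. We have $\mathrm ES_n=F(n)+O(1)$ and $\operatorname{Var}S_n\le vn+O(F(n))$. For large $j$, now put
$$n_j=\lceil e^{j/\log j}\rceil,\qquad \ell_j=\log\log n_j,\qquad x_j=\sqrt{2vn_j}\,(\sqrt{\ell_j}+1).$$
Then $\ell_j=\log j-\log\log j+o(1)$ and $n_{j+1}/n_j=1+O(1/\ell_j)$. The maximal form of Bernstein's inequality [8], for increments bounded by $2W$, gives
$$Q\Big(\min_{n\le n_{j+1}}\tilde S_n\le-x_j\Big)\le\exp\Big(-\frac{x_j^2}{2\operatorname{Var}S_{n_{j+1}}+4Wx_j/3}\Big)=O\big(e^{-\ell_j-2\sqrt{\ell_j}}\big).$$
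These bounds are summable in $j$. So almost surely, for all large $j$ and $n_j\le n\le n_{j+1}$,
$$S_n\ge F(n_j)-x_j-O(1)=\sqrt{2vn_j}\,(\ell_j^{1/4}-1)-O(1).$$
Thus $S_n/\sqrt n\to\infty$, and (2.3) gives $e_n\to0$. ∎

## Appendix B. Proof of Theorem 4.2

We first show that reliability at one time forces a large deviation among the voters of small weight. We then find logarithmically many such times and add up the deviations. Put $\varepsilon=\frac14(2B)^{-k}$.

**Lemma B.1.** *Split a finite jury into a set $\mathcal L$ with weights $a_i\in(0,1]$ and a set of $h$ voters with weights $a_i>1$ and $q_i\ge1/B$. Suppose that $h+\sum_{\mathcal L}a_i^2\le k$ and $\mathbb P(\sum_ia_iX_i\le0)<\varepsilon$. Then*
$$\sum_{i\in\mathcal L}\big(a_i\xi_i-2a_i^2p_iq_i\big)>h-\sqrt k. \tag{B.1}$$

*Proof.* Suppose that (B.1) fails. Let $\mathbb P'$ be the law of the votes when each $i\in\mathcal L$ has competence $p_i-a_ip_iq_i$. Then $\mathbb P'\ll\mathbb P$, and
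$$\int\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2d\mathbb P=\prod_{i\in\mathcal L}(1+a_i^2p_iq_i)\le e^{k/4}\le2^k .$$
Under $\mathbb P'$, the mean of $Y=\sum_{\mathcal L}a_iX_i$ is the left-hand side of (B.1), and its variance is at most $k$. Cantelli's inequality gives $\mathbb P'(Y\le h)\ge1/2$. The Cauchy–Schwarz inequality then gives $\mathbb P(Y\le h)\ge\frac142^{-k}$.

Independently of $Y$, the other $h$ voters all err with probability at least $B^{-k}$. In that case they contribute at most $-h$. So the jury errs with probability at least $\varepsilon$, a contradiction. ∎

For $M\ge B$, let $E_n$ be the event that both of the following hold:

- every $i\le n$ with $w_i>B$ has $q_i\ge1/B$;
- $e_m<\varepsilon$ for every odd $m\le n$ with $V_m>M$.

**Lemma B.2.** *Let $k\ge4/\rho^2$, and suppose that $J=\lfloor\log_4(n/(kM^2))\rfloor\ge1$. For every fixed $w^n\in[1,\infty)^n$,*
$$\nu_0^{\otimes n}\{p^n:(p^n,w^n)\in E_n\}\le\exp(-2\rho^2kJ/25).$$

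*Proof.* For $0\le j<J$ define
$$\tau_j=2^jM,\qquad \phi_j(m)=\sum_{i\le m}\min\{w_i/\tau_j,1\}^2 .$$
Since $w_i\ge1$ and $\tau_j\ge1$, we have $\phi_j(m)\ge m/\tau_j^2$. This is where the minimal weight enters. As $k\tau_j^2\le n/4$, it follows that $\phi_j(n-1)>k$.

Also $\phi_j(1)\le1$, and the increments of $\phi_j$ are at most one. Therefore the largest odd $m_j\le n$ with $\phi_j(m_j)\le k$ satisfies
$$k-2<\phi_j(m_j)\le k,\qquad V_{m_j}\ge\tau_j^2\phi_j(m_j)>M .$$
Put $\mathcal L_j=\{i\le m_j:w_i\le\tau_j\}$, $h_j=m_j-|\mathcal L_j|$ and $a_{ij}=w_i/\tau_j$. All these quantities depend only on $w^n$, and
$$h_j+\sum_{i\in\mathcal L_j}a_{ij}^2=\phi_j(m_j).$$

On $E_n$, Lemma B.1 applies to the first $m_j$ voters with weights $a_{ij}$, because $\tau_j\ge B$. Hence
$$G_j:=\sum_{i\in\mathcal L_j}\big(a_{ij}\xi_i-2a_{ij}^2(p_iq_i-\rho)\big)>h_j+2\rho\sum_{i\in\mathcal L_j}a_{ij}^2-\sqrt k\ge2\rho(k-2)-\sqrt k\ge\rho k .$$
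The last step uses $\rho k\ge2\sqrt k\ge\sqrt k+4\rho$.

We now sum over $j$ and collect the terms of each voter:
$$\sum_{j<J}G_j=\sum_{i\le n}\big(\alpha_i\xi_i-2\beta_i(p_iq_i-\rho)\big),\qquad \alpha_i=\sum_{j:\,i\in\mathcal L_j}a_{ij},\quad \beta_i=\sum_{j:\,i\in\mathcal L_j}a_{ij}^2 .$$
Clearly $\beta_i\le\alpha_i$ and $\sum_i\beta_i\le kJ$. The summands of $\alpha_i$ are distinct terms of a geometric progression with ratio $1/2$. So $\alpha_i$ is at most twice its largest summand, and $\alpha_i^2\le4\beta_i$.

Under $\nu_0^{\otimes n}$, the terms of the sum over $i$ are independent, with means $2b\alpha_i\le0$. The $i$-th term lies in an interval of length $2\alpha_i+\beta_i/2\le5\alpha_i/2$. The squares of these lengths add up to at most $25kJ$. By Hoeffding's inequality,
$$\nu_0^{\otimes n}\Big(\sum_{j<J}G_j\ge\rho kJ\Big)\le\exp\Big(-\frac{2(\rho kJ)^2}{25kJ}\Big),$$
which is the stated bound. ∎

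*Proof of Theorem 4.2.* Under $Q_n^0$ the weights are independent of the competences. So the bound of Lemma B.2 also holds for $Q_n^0(E_n)$. We have $J\sim\log n/\log4$ and $2/(25\log4)>1/18$. Thus (2.5) gives
$$\liminf_{n\to\infty}\frac{I_n}{\log n}\ge\frac{\rho^2k}{18}\,Q\Big(\bigcap_nE_n\Big).$$
As $M\to\infty$, the events $\bigcap_nE_n$ increase, and their union contains the event in (4.1). This proves (4.1).

If $Q(\mathcal C\cap\mathcal F)>0$, choose $B$ with $Q(\mathcal C\cap\mathcal F_B)>0$ and let $k\to\infty$. ∎

## Appendix C. Proof of Theorem 4.3 and Proposition 4.4

For Theorem 4.3, choose a nondecreasing function $\gamma$ with
$$\gamma(n)\to\infty,\qquad 1\le\gamma(n)\le n^{1/4},\qquad \gamma(n)^2\log n=o(g(n)).$$

### C.1. A sparse search for experts

Let $(p_i)$ have law $\mu_0$. Fix positive integers $t_1<t_2<\cdots$ and Borel sets $K_r$ with $\nu_0(K_r)>0$. Put $i_0=0$. To find the $r$-th *expert* $i_r$, examine the voters after $\max\{t_r,i_{r-1}\}$ in order, and stop at the first one whose competence lies in $K_r$.

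The waiting times $\Gamma_r=i_r-\max\{t_r,i_{r-1}\}$ are independent and geometric, with parameters $\nu_0(K_r)$. By induction,
$$t_r<i_r\le t_r+\Gamma_1+\dots+\Gamma_r. \tag{C.1}$$
The $r$-th expert receives a weight that depends only on $r$. All other voters receive a common weight. Let $N(n)=\#\{r:t_r\le n\}$. Then $w^n$ is a function of $\Gamma_1,\dots,\Gamma_{N(n)}$, so
$$I_n\le\sum_{r\le N(n)}\operatorname{Ent}(\Gamma_r), \tag{C.2}$$
where $\operatorname{Ent}$ is Shannon entropy.

*Proof of Theorem 4.3(a).* Choose $\delta>0$ such that $[\frac12+\delta,1-\delta]$ has positive mass, and use this interval for every $K_r$. Put
$$t_1=1,\qquad t_{r+1}=t_r+\lceil t_r/\gamma(t_r)\rceil,\qquad w_{i_r}=(t_{r+1}-t_r)/\delta .$$
Give weight one to everyone else. The resulting sequence is oracle-free.

If $t_r\le n$, then $t_{r+1}/t_r\ge1+1/\gamma(n)$. Hence $N(n)\le1+2\gamma(n)\log n=o(g(n))$. By (C.2), the cost is $O(N(n))$. The number of voters examined among the first $n$ is at most $\sum_{r\le N(n)}\Gamma_r$, whose mean is also $O(N(n))$.

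The gaps $t_{r+1}-t_r$ tend to infinity and are $o(t_r)$. In particular $r=o(t_r)$, so (C.1) and the strong law give $i_r\sim t_r$ almost surely. For $i_r\le n<i_{r+1}$ we then have $t_{r+1}\sim n$. Each expert has $\xi\ge2\delta$, so
$$S_n\ge2(t_{r+1}-1)-n=(1+o(1))\,n .$$
Among the first $n$ voters, the total weight is $O(n)$ and the largest weight is $o(n)$. Thus $V_n=o(n^2)$, and (2.3) gives $e_n\to0$. ∎

*Proof of Proposition 4.4(a) and (b).* The laws of the $\Gamma_r$ do not depend on $(t_r)$. Once the sets $K_r$ are fixed, we can therefore choose $t_r$ so large that
$$\inf_{n\ge t_r}g(n)\ge\sum_{s\le r}\operatorname{Ent}(\Gamma_s),\qquad Q(\Gamma_1+\dots+\Gamma_r>t_r)\le2^{-r}.$$
By (C.2), $I_n\le g(n)$ for $n\ge t_1$. By (C.1) and the Borel–Cantelli lemma, almost surely $i_r\le2t_r$ for all large $r$.

For (a), let every $K_r$ be one interval $[\frac12+\delta,1]$ of positive mass. Give weight one to the experts and zero to the others. Then (2.3) gives $e_n\le e^{-2\delta^2r}$ for $i_r\le n<i_{r+1}$.

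For (b), take $K_r=[1-1/r,1]$ and $w_{i_r}=2t_{r+1}+\sum_{s<r}w_{i_s}$. Give weight one to the others. For large $r$ and $i_r\le n<i_{r+1}$, the $r$-th expert outweighs all other voters together. Hence $e_n\le1/r$. ∎

### C.2. An adaptive drift

*Proof of Theorem 4.3(b).* We use the laws $\pi^d$ of Section A.3, in either the evidence case or the weighting case. Put $R=W+1$ and $A=6R^2/d_*$, so that $A\ge2R$. Define
$$y_n=\min\Big\{\frac{d_*}2,\frac{\gamma(n)}{\sqrt n}\Big\},\qquad Z_n=S_n-\sum_{i\le n}y_i,\qquad u_n=\frac1{\max\{Z_n,A\}},$$
with $Z_0=0$. Given the first $n$ pairs, draw $(p_{n+1},w_{n+1})$ from $\pi^{d_{n+1}}$, where
$$d_{n+1}=y_{n+1}+3R^2u_n\le d_* .$$
In the weighting case, the conditional law of $p_{n+1}$ is always $\nu_0$, so $(p_i)$ has law $\mu_0$. The weights are bounded, so the sequence is oracle-free. By the chain rule and (A.5),
$$I_n\le D(Q_n\|\pi^{\otimes n})\le\frac\kappa v\sum_{i\le n}\mathrm Ed_i^2. \tag{C.3}$$

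Write $\mathrm E_n$ for expectation given the first $n$ pairs. We have
$$|Z_{n+1}-Z_n|\le R,\qquad \mathrm E_n(Z_{n+1}-Z_n)=3R^2u_n .$$
Since $Z_nu_n\le1$, it follows that $\mathrm E_nZ_{n+1}^2\le Z_n^2+7R^2$. Hence $\mathrm EZ_n^2\le7R^2n$.

Let $f(x)=\int_0^x dt/\max\{t,A\}$, so that $f'(Z_n)=u_n$. On $[Z_n-R,Z_n+R]$, the derivative $f'$ is at most $2u_n$ and is Lipschitz with constant $4u_n^2$. Therefore
$$|f(Z_{n+1})-f(Z_n)|\le2Ru_n,\qquad \mathrm E_nf(Z_{n+1})-f(Z_n)\ge3R^2u_n^2-2R^2u_n^2=R^2u_n^2. \tag{C.4}$$
Put $U_n=\sum_{i<n}u_i^2$. Since $f(x)\le1+\log(1+|x|)$, Jensen's inequality gives
$$R^2\,\mathrm EU_n\le\mathrm Ef(Z_n)\le1+\log\big(1+R\sqrt{7n}\big).$$
Also $\sum_{i\le n}y_i^2\le\gamma(n)^2(1+\log n)$. So (C.3) yields $I_n=O(\gamma(n)^2\log n)=o(g(n))$.

It remains to prove the CJP. By (C.4) and the Doob decomposition, $f(Z_n)\ge R^2U_n+M_n$, where $M$ is a square-integrable martingale with $\langle M\rangle_n\le4R^2U_n$. Almost surely, such a martingale converges on $\{\langle M\rangle_\infty<\infty\}$ and is $o(\langle M\rangle_n)$ on the complement [15, §§12.13–12.14]. In both cases $\inf_nf(Z_n)>-\infty$, and hence $\inf_nZ_n>-\infty$. Thus, almost surely,
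$$S_n\ge\sum_{i\le n}y_i-O(1). \tag{C.5}$$
Since $\gamma(n)\to\infty$, we get $S_n/\sqrt n\to\infty$. Now (2.3) gives $e_n\to0$. ∎

*Proof of Proposition 4.4(c) and of the upper bound in Remark 4.5.* Run the same construction with a constant $\gamma\ge1$. The cost is $O(\gamma^2\log n)$, with an implied constant independent of $\gamma$. By (C.5), $\liminf S_n/\sqrt n\ge2\gamma$ almost surely. By (2.3), $\limsup e_n\le e^{-2\gamma^2/W^2}$, which proves the upper bound in Remark 4.5.

If $\nu_0=\frac12(\delta_0+\delta_1)$, the competences determine the votes. Then $e_n=0$ whenever $S_n>0$, which proves (c). ∎

## Appendix D. Proof of Theorem 4.7

*The lower bounds.* Let $W_i=W$ in (a) and $W_i=i^a$ in (b). Put $T_n=\sum_{i\le n}w_i\ge n$. Then $V_n\le W_nT_n=o(T_n^2)$ and $w_n=o(T_n)$. By (2.4), we therefore have $\liminf S_n/T_n\ge0$ on $\mathcal C$.

Fix $0<t<\zeta$ and $0<\eta<-\Lambda(t)/t$. By convexity, $\eta<2|b|$, and the function $\Lambda_\eta(x)=\Lambda(x)+\eta x$ is negative on $(0,t]$. Define
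$$\Phi_n=\sum_{i\le n}\frac{t\,w_i}{W_i}(\xi_i+\eta)=\sum_{i<n}\Big(\frac t{W_i}-\frac t{W_{i+1}}\Big)(S_i+\eta T_i)+\frac t{W_n}(S_n+\eta T_n).$$
On $\mathcal C$ we have $S_i+\eta T_i\ge0$ for large $i$, so $\inf_n\Phi_n>-\infty$.

Under $Q_n^0$, condition on $w^n$. Since $tw_i/W_i\in[t/W_i,t]$ and $\Lambda_\eta$ is convex,
$$\int e^{\Phi_n}dQ_n^0\le e^{-\Theta_n},\qquad \Theta_n=-\sum_{i\le n}\max\{\Lambda_\eta(t/W_i),\Lambda_\eta(t)\}.$$
In (a), $\Theta_n$ is a positive multiple of $n$. In (b), $\Lambda_\eta(ti^{-a})\sim-(2|b|-\eta)ti^{-a}$, so
$$\Theta_n\sim\frac{t(2|b|-\eta)}{1-a}\,n^{1-a}.$$
Markov's inequality gives $Q_n^0(\Phi_n\ge-M)\le e^{M-\Theta_n}$. By (2.5),
$$\liminf_{n\to\infty}\frac{I_n}{\Theta_n}\ge Q\big(\inf_m\Phi_m\ge-M\big).$$
Letting $M\to\infty$ gives $\liminf I_n/\Theta_n\ge Q(\mathcal C)$. This proves (a). The bound in (b) follows on letting $\eta\downarrow0$ and then $t\uparrow\zeta$.

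*The construction.* We have $\int e^{\zeta\xi}d\nu_0=1$ and $\int\xi e^{\zeta\xi}d\nu_0=\Lambda'(\zeta)>0$. Define $c$ by $c\,\zeta\Lambda'(\zeta)=(1-a)K'$, so that $c\Lambda'(\zeta)>2|b|$. Put $r_i=ci^{-a}$.

Draw $(p_i)$ from $\mu_0$. For each $i\ge2$ with $r_ie^\zeta\le1/2$, independently set $w_i=i^a$ with conditional probability $r_ie^{\zeta\xi_i}$. In all other cases set $w_i=1$. For large $i$ we then have $Q(w_i=i^a)=r_i$, and
$$I(p_i;w_i)=\int\Big(r_ie^{\zeta\xi}\,\zeta\xi+(1-r_ie^{\zeta\xi})\log\frac{1-r_ie^{\zeta\xi}}{1-r_i}\Big)d\nu_0=r_i\,\zeta\Lambda'(\zeta)+O(r_i^2).$$
Summing over $i$ gives $I_n\sim K'n^{1-a}$.

Finally,
$$\mathrm E(w_i\xi_i)\to2b+c\Lambda'(\zeta)>0,\qquad \mathrm Ew_i\le1+c,\qquad \mathrm Ew_i^2\le1+ci^a .$$
Since $\sum_ii^{a-2}<\infty$, Kolmogorov's strong law applies to $S_n$ and to $T_n$. Almost surely, $S_n/n$ has a positive limit and $T_n=O(n)$. Thus $V_n\le n^aT_n=o(n^2)$, and (2.3) gives $e_n\to0$. ∎
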